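# Floquet Multipliers from Fewer Periods than Modes: Sharp Error Exponents for Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quinlan's Floquet decomposition and its ensemble form recover the $n$ multipliers of a linear periodic system from a record of more than $n$ periods. We determine what any method can recover from $L<n$ periods. If the coefficients are only known to be smooth, such a record leaves the multipliers arbitrary, even when it excites every mode and the full state is measured exactly. Suppose instead that the coefficients are bounded and analytic in a strip, that the period and dimension are known, and that the true system extends beyond the strip and has distinct, excited, observable modes. Then a continuous record with error $\delta$ determines the multipliers to accuracy $\delta^{\theta+o(1)}$, and no better. The exponent $\theta<1$ is a ratio of elliptic integrals. We also find the sharp exponential rate in the number of samples per period, for exact data and for exponentially small errors. The exponents do not depend on the multipliers or the modes, and they are the same for one sensor as for the full state. Dividing the measurement time among $J$ generic, suitably staggered runs changes $\theta$ exactly as a strip $J$ times wider would.

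## 1. Introduction

The stability of a linear time-periodic system is decided by its Floquet multipliers, and an experiment must supply them from a record of limited duration. A transient soon decays or leaves the linear range, and a high-speed camera soon fills its memory. It is often easier to sample faster than to measure longer.

Following a remark of Schmid [2], Quinlan [1] developed the Floquet decomposition (FD), which applies dynamic mode decomposition to one snapshot per period, and the ensemble Floquet decomposition (EFD), which uses all the snapshots of each period. Both are exact when the record contains more periods than there are excited modes and the measurement meets an observability condition [1, Appendix A]. EFD greatly weakens the condition on the measurement. It leaves the condition on the record unchanged, although it uses many more snapshots.

We ask whether samples within a period can replace missing periods. The answer comes from a cylinder whose circumference is $n$ periods. The record occupies an arc of this cylinder, and estimating the multipliers is as hard, on the exponential scale, as continuing one scalar analytic function from the arc to the point opposite it. The contributions are as follows.

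(i) *The attainable accuracy* (section 3). For analytic systems satisfying the hypotheses of section 2, we give upper and lower error bounds with the same explicit exponent. The lower bound applies to every method and holds at every such system.

(ii) *One run or several* (section 3.3). The same formula covers a staggered ensemble of runs, and quantifies its advantage over one trajectory of equal total length.

(iii) *An estimator* (section 3.4). For one run, a penalized fit of carriers and sidebands attains the exponent for sampled data.

(iv) *Two examples* (section 5). Without analyticity a short record does not constrain the multipliers. With it, a stable and an unstable system can still agree to an accuracy that is doubly exponential in $n-L$.

Appendix A contains the formal statements and their proofs.

## 2. Short records and their sampled data

### 2.1. The data

The period is known and is taken as the unit of time. Consider the real system
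$$\dot x=\mathbf A(t)x,\qquad \nu=\mathbf C(t)x,\qquad x\in\mathbb R^n,\quad \nu\in\mathbb R^m,$$
with $\mathbf A$ and $\mathbf C$ of period one. Let $\mathbf\Phi$ be the fundamental matrix with $\mathbf\Phi(0)=\mathbf I$. The monodromy matrix is $\mathbf M=\mathbf\Phi(1)$, and the multipliers are the roots of its monic characteristic polynomial $\chi$.

A total time $L\in(0,n)$ is divided among $J$ runs $x_j=\mathbf\Phi\xi_j$, $j=0,\dots,J-1$, with outputs $\nu_j=\mathbf Cx_j$. The setting of [1] is $J=1$. Put
$$\kappa=n/J,\qquad \ell=L/(2J),\qquad \mathcal T_p=[-\ell,\ell]\cap p^{-1}\mathbb Z .$$
Run $j$ is recorded at the times $j\kappa+\mathcal T_p$, so the data are the values on $\mathcal T_p$ of
$$Y(t)=\big[\,\nu_0(t)\ \ \nu_1(\kappa+t)\ \cdots\ \nu_{J-1}((J-1)\kappa+t)\,\big].\tag{2.1}$$
The number $p$ of samples per period need not be an integer. A continuous record is denoted by $\mathcal T_\infty=[-\ell,\ell]$.

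### 2.2. The hypotheses

Fix $a,R>0$. An $n$-dimensional system with its initial states is *admissible* if $\mathbf A$ and $\mathbf C$ are holomorphic in $\Sigma_a=\{|\operatorname{Im}z|<a\}$ and $|\mathbf A|,|\mathbf C|,|\xi_j|\le R$ there. The $k$-th harmonic of a Floquet mode is then $O(e^{-2\pi a|k|})$. We assume the following of the true system.

- **(H1)** It is admissible with a wider strip and a smaller bound.
- **(H2)** Its multipliers are distinct.
- **(H3)** The following matrices are invertible:
$$\mathbf K_c=\big[\,\mathbf M^l\xi_{\lfloor (c+lJ)/n\rfloor}\,\big]_{l=0}^{n-1},\qquad c=0,\dots,J-1 .$$
- **(H4)** If $\mathbf C(t)\mathbf\Phi(t)\xi=0$ for $0\le t\le1$, then $\xi=0$.

For $J=1$, (H3) says that every mode is excited. Given (H2), it holds for almost all initial states, because each determinant is a polynomial that is non-zero when all the $\xi_j$ equal one cyclic vector of $\mathbf M$. Hypothesis (H4) is observability over one period, the condition for EFD.

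### 2.3. The error of the best method

Let $\operatorname{err}(p,\delta)$ be the supremum of the distance between the true multipliers and those of an admissible system whose data differ from $Y$ by at most $\delta$ on $\mathcal T_p$. The distance is the largest difference under the best pairing.

This quantity describes the best method when the measurement errors are at most $\delta$. Any admissible system that fits the measurements within $\delta$ has multipliers within $\operatorname{err}(p,2\delta)$ of the truth. Conversely, given the data $Y$, no method can guarantee an error below $\operatorname{err}(p,\delta)/2$.

## 3. The attainable accuracy

### 3.1. The exponents

Let $w$ map the rectangle $0<\operatorname{Re}z<\kappa/2$, $0<\operatorname{Im}z<a$ conformally onto the upper half-plane, with $w(0)=0$, $w(\kappa/2)=1$, and $w(\mathrm ia)=\infty$. It is the square of a Jacobi elliptic sine, and
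$$w'^2=\alpha^2w(1-w)(q-w),\qquad q=w(\kappa/2+\mathrm ia)>1,$$
for a constant $\alpha>0$. Put $b=w(\ell)\in(0,1)$, and for $0<v<1$ let
$$I_0(v)=\int_v^q\frac{du}{\sqrt{u(u-v)(q-u)}},\qquad I_1(v)=\int_1^q\frac{du}{\sqrt{u(u-v)(q-u)}} .$$
The exponent for continuous records is
$$\theta=I_1(b)/I_0(b)\in(0,1).\tag{3.1}$$
It is the harmonic measure of $[-\ell,\ell]$ in the cylinder $\Sigma_a/\kappa\mathbb Z$, evaluated at $\kappa/2$ (see the proof of Lemma A.2).

For sampled records, define
$$d\tau(v)=\frac{\sqrt{1-b}\,dv}{\alpha(1-v)\sqrt{b-v}},\qquad \lambda_*=\int_0^bI_0\,d\tau .$$
The integral is finite because $I_0(v)=O(\log(1/v))$ near zero. For $0<\lambda\le\infty$ define $v_\lambda\in[0,b)$ and $\gamma(\lambda)$ by
$$\int_{v_\lambda}^bI_0\,d\tau=\min(\lambda,\lambda_*),\qquad \gamma(\lambda)=\int_{v_\lambda}^bI_1\,d\tau .\tag{3.2}$$
By dominated convergence and the strict monotonicity of the first integral, these quantities are continuous in $(\lambda,a,L)$. Also $\gamma(\lambda)/\lambda\to\theta$ as $\lambda\to0$.

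### 3.2. The result, and why it holds

The main result is the following (Theorem A.6).

> *Assume (H1)–(H4) and $0<L<n$. If $p\to\infty$ and $p^{-1}\log(1/\delta)\to\lambda\in(0,\infty]$, then*
> $$\operatorname{err}(p,\delta)=e^{-(\gamma(\lambda)+o(1))p}.$$
> *This includes exact data, $\delta=0$. For continuous records, as $\delta\to0$,*
> $$\operatorname{err}(\infty,\delta)=\delta^{\theta+o(1)} .$$

Three consequences follow.

First, a fraction $\theta$ of the digits in a continuous record passes to the multipliers. The sensors affect only the $o(1)$ term. The lower bound holds when the whole state is measured, and the upper bound holds for any scalar measurement satisfying (H4).

Second, $\gamma$ is constant for $\lambda\ge\lambda_*$. At the precision $e^{-\lambda_*p}$ the data already give the same exponent as exact data.

Third, for one run, $n$ periods is the threshold for exactness. Since $\gamma(\infty)$ is finite, no method is exact for $L<n$ and large $p$. For $L>n$ and large integer $p$, the Cayley–Hamilton relation
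$$\nu(t+n)+\chi_{n-1}\nu(t+n-1)+\dots+\chi_0\nu(t)=0\tag{3.3}$$
can be evaluated at the samples in an interval of length $L-n$. By (H4) and analyticity it then determines the coefficients $\chi_k$ of $\chi$.

Relation (3.3) also explains the cylinder. A perturbation that is small on the record grows with the distance from it. Near $t=-n/2$, the first and last terms of (3.3) therefore dominate all the others. To leading order the perturbation repeats after $n$ periods up to a constant factor, whatever the multipliers are.

### 3.3. One run or several

By scaling, $\theta$ depends only on $L/n$ and $Ja/n$. Thus $J$ staggered runs act like one run with a strip $J$ times wider.

The gap in the cylinder is a rectangle of width $(n-L)/J$, and $\theta$ is at most the harmonic measure of its vertical sides at its center. The Fourier series for that measure is alternating, and its first term gives
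$$\theta\le\frac8\pi\exp\Big(-\frac{\pi(n-L)}{4Ja}\Big).\tag{3.4}$$
In the other direction, $\theta\to1$ as $J\to\infty$. Indeed $q\to\infty$ and $b\to\sin^2(\pi L/2n)$, so $\sqrt q\,I_0(b)$ diverges while $\sqrt q\,(I_0(b)-I_1(b))$ stays bounded.

For example, take $n=24$, $L=12$, and $a=1$. One run of twelve periods has $\theta<2.1\times10^{-4}$. Twelve runs of one period each have $q=2$, $b=2-\sqrt2$, and $\theta\approx0.54$.

### 3.4. Computation

Let $J=1$, and let $\nu^{\rm obs}$ consist of $N$ snapshots with errors at most $\delta>0$. Minimize
$$\frac1{N\delta^2}\sum_{t\in\mathcal T_p}\Big|\nu^{\rm obs}(t)-\sum_{l=1}^n\sum_{k\in\mathbb Z}\hat\psi_{l,k}\,e^{(\rho_l+2\pi\mathrm ik)t}\Big|^2+\sum_{l,k}e^{4\pi a|k|}|\hat\psi_{l,k}|^2\tag{3.5}$$
over the harmonics $\hat\psi_{l,k}\in\mathbb C^m$ and over $\rho$ in a compact subset of $\mathbb C^n$ that contains a vector of true Floquet exponents. For fixed $\rho$ this is a ridge regression, so only $n$ variables enter nonlinearly. At a global minimizer, the estimates $e^{\rho_l}$ attain the exponent $\gamma(\lambda)$ (Corollary A.7). For exact data one may set $\delta=e^{-\lambda_*p}$.

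## 4. Relation to other methods

*Identification of periodic systems.* FD and EFD [1], periodic subspace identification [4], and the algebraic reconstruction of Kamata [5] all use relations among measurements whole periods apart. Mezić and Surana [3] proposed ensembles of trajectories started at controlled phases. Javeed [6] gave a variance bound for multipliers estimated from a noisy orbit, based on the information per cycle. We know of no earlier error bounds for the multipliers when the record is too short to contain relation (3.3).

*Analytic continuation.* It is classical that harmonic measure governs the continuation of a bounded analytic function. Trefethen [7] shows that digits are lost exponentially along a strip, which is the mechanism of (3.4). Demanet and Townsend [8] obtain the optimal exponent for extrapolation from heavily oversampled equispaced data. Continuing the record along the strip and then applying EFD would not use the difference equation in the continuation. The sharp upper bound must use it, and the lower bound must construct perturbations that obey it.

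*Borrowed tools.* The use of measures with bounded density to describe equispaced nodes is due to Rakhmanov [10], and their representation as mixtures of equilibrium measures follows Buyarov and Rakhmanov [11]. The penalty in (3.5) is Miller's regularization [9]. The first example below uses the free last column of a companion matrix, a device familiar from Krylov methods [12].

## 5. Two examples

### 5.1. Smooth coefficients

Smoothness cannot replace analyticity (Proposition A.8).

> *Take a smooth system and one trajectory that excites all $n$ modes, recorded for $L<n$ periods. Every conjugation-symmetric list of $n$ numbers with positive product is the list of multipliers of a smooth system having exactly the same trajectory on the record.*

The product of the multipliers of a real system is always positive, so the record excludes nothing.

### 5.2. A stable and an unstable system

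The limits in section 3 are taken with $n$ fixed. The next statement involves no limit (Proposition A.9).

> *For every $n$ there are two real systems, analytic in $\Sigma_a$ with a bound independent of $n$, whose multipliers all have modulus $e^{-c/n}$ and $e^{c/n}$, respectively, with $c=c(a)>0$. They have trajectories that start at the same unit vector, excite all modes, and differ on $[-L/2,L/2]$, for each $L<n$, by at most*
> $$2\exp\Big(-\cosh\frac{\pi(n-L)}{4a}\Big).\tag{5.1}$$

For $a=1$, $c\approx0.42$. With $n=25$ the moduli are about $0.983$ and $1.017$, yet the full states agree within $2\times10^{-11}$ for twenty periods.

## 6. Recommendations for use

(i) *Record more periods than modes whenever possible.* With fewer periods, even a continuous record yields only a fraction $\theta$ of the measured digits.

(ii) *If the total time is fixed and the runs can be timed, use several.* The gain is given in section 3.3.

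(iii) *State the prior information.* A stability claim from a short record rests on something beyond smoothness, such as the constants $a$ and $R$ or a known form of the equations.

## 7. Conclusions

The requirement of [1] on the number of periods belongs to the identification problem itself. For smooth systems, a shorter record of one trajectory says nothing about the multipliers. For analytic systems satisfying (H1)–(H4), it determines them with the exponents (3.1) and (3.2).

The $o(1)$ terms depend on the system, and we have not bounded the cost of minimizing (3.5). The period and the dimension are assumed known. The lower bounds allow arbitrary coefficient matrices, so additional structure, such as the second-order form of the Mathieu equation, can reduce the number of periods needed.

## Appendix A. Formal statements and proofs

Write $z=t+\mathrm iy$. Let $0<\eta\le\eta_0=\frac15\min(1/J,\kappa/2-\ell)$, and put
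$$Q_\eta=\{|t|\le\kappa/2+\eta,\ |y|<a\}.$$
Throughout, $p$ is large. Constants $C$ are independent of $p$ but may depend on $\eta$. The constants $C_1$ and $c_1$ are independent of both.

### A.1. The difference equation

The first lemma extends (3.3) to several runs. For vector functions $f_0,\dots,f_{J-1}$ on a strip, form $Y_f$ as in (2.1), and set
$$U_c[f](z)=\big[\,f_{\lfloor(c+lJ)/n\rfloor}(z+l)\,\big]_{l=0}^{n-1}\quad(0\le c<J),\qquad U_J[f](z)=U_0[f](z-1).$$

**Lemma A.1** (difference equation). *Let $\mathbf M$ be invertible and let $(\mathbf M,\xi)$ satisfy (H3). There is an operator*
$$\mathcal DY(z)=\sum_{k=0}^nY(z+k/J)\,\mathbf D_k,\qquad \mathbf D_n=\mathbf I,$$
*with $J\times J$ coefficients that are real rational functions of $(\mathbf M,\xi)$, such that:*

(a) *$\mathcal DY_f=0$ if and only if $f_j=\mathbf\Psi\xi_j$ for all $j$, for a matrix function with $\mathbf\Psi(z+1)=\mathbf\Psi(z)\mathbf M$. In that case $\mathbf\Psi=U_0[f]\mathbf K_0^{-1}$.*

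(b) *$\mathbf D_0$ is invertible, and the coefficients of $\chi$ are fixed polynomials in the entries of the $\mathbf D_k$.*

(c) *Entry $(j',j)$ of $\mathbf D_k$ vanishes unless $j'n+k\equiv(j+1)n\pmod J$. For any coefficients with this pattern, the terms with $k<n$ in one column of $\mathcal DY_f$ form a combination of the $n$ columns of one matrix $U_c[f](z+c/J)$.*

*Idea of the proof.* At each phase the runs supply a basis of the state space. The equation records the changes from one basis to the next.

*Proof.* Put $\mathbf K_J=\mathbf M^{-1}\mathbf K_0$ and $\mathbf F_c=\mathbf K_c^{-1}\mathbf K_{c-1}$, and consider
$$U_{c-1}[f]=U_c[f]\,\mathbf F_c,\qquad c=1,\dots,J.\tag{A.1}$$
These equations say that $U_c[f]\mathbf K_c^{-1}$ is the same function $\mathbf\Psi$ for $c=0,\dots,J$. Comparing $c=0$ with $c=J$ gives $\mathbf\Psi(z+1)=\mathbf\Psi(z)\mathbf M$. Every $f_j$ occurs in some column, so $f_j=\mathbf\Psi\xi_j$. The converse follows by substitution.

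Evaluate equation $c$ at $z+c/J$. Every column of $U_{c-1}[f]$ or $U_c[f]$ is then column $j$ of $Y_f(z+k/J)$ for a pair $(j,k)$ with $jn+k\equiv c\pmod J$. The left side contains exactly the pairs with $1\le k\le n$, and the right side those with $0\le k\le n-1$.

A pair with $0<k<n$ occurs on both sides. The corresponding columns of $\mathbf K_{c-1}$ and $\mathbf K_c$ coincide, so that column of $\mathbf F_c$ is a coordinate vector and its equation is an identity. There remain $J$ equations, one for each pair $(j,n)$. We write them as $\mathcal DY_f=0$. This proves (a) and (c).

Delete these coordinate columns from $\mathbf F_c$, together with the rows of their non-zero entries. An invertible block, possibly empty, remains. Up to permutations, $-\mathbf D_0$ is the direct sum of these blocks. Finally, $\mathbf F_J\cdots\mathbf F_1=\mathbf K_0^{-1}\mathbf M\mathbf K_0$, which completes (b). ∎

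Part (a) applies to the states with $\mathbf\Psi=\mathbf\Phi$, and to the outputs with $\mathbf\Psi=\mathbf C\mathbf\Phi$.

### A.2. A comparison function on the cylinder

The product
$$h(z)=\tanh\frac{\pi z}{4a}\prod_{k\ge1}\tanh\frac{\pi(k\kappa+z)}{4a}\tanh\frac{\pi(k\kappa-z)}{4a}$$
is holomorphic near $\overline{\Sigma}_a$, with simple zeros exactly at $\kappa\mathbb Z$. It satisfies $h(z+\kappa)=-h(z)$ and $|h|\le1$, with equality on $|y|=a$. Hence $-\log|h(z-u)|$ is the Green function of the cylinder with real pole $u$.

The next lemma distributes zeros on the record, never more densely than the samples. Define $s\in[0,\ell)$ by $w(s)=v_\lambda$.

**Lemma A.2** (the potential). *There is a measure $\sigma$ on $[-\ell,\ell]$, with density at most one and equal to one for $s<|t|<\ell$, whose potential*
$$G(z)=-\int\log|h(z-u)|\,d\sigma(u)$$
*is continuous on $\overline\Sigma_a$, is even in $t$ and in $y$, and has the following properties.*

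(a) *$G\le\lambda$, with equality on $(-s,s)$.*

(b) *For $|y|<a$, $G(t+\mathrm iy)$ is non-increasing for $0\le t\le\kappa/2$ and strictly decreasing for $\ell\le t\le\kappa/2$.*

(c) *The function $H(y)=G(\kappa/2+\mathrm iy)$ satisfies $H(y)\le H(0)=\gamma(\lambda)$. Moreover $G(z)\le H(y)+C_1\eta^2$ when $\big||t|-\kappa/2\big|\le2\eta$.*

*Idea of the proof.* Superpose the harmonic measures of nested intervals, with weights that make the density constant.

*Proof.* On the rectangle of section 3.1 let
$$\Omega_v(z)=\int_{w(z)}^q\frac{du}{\sqrt{u(u-v)(q-u)}},\qquad g_v=\operatorname{Re}\Omega_v,$$
with the root positive on $(v,q)$. The integrand is imaginary on $(0,v)$ and $(q,\infty)$, and real on the other two real intervals. Thus $g_v=0$ on the top side and $g_v=I_0(v)$ on $[0,w^{-1}(v)]$. Its normal derivative vanishes on the rest of the boundary.

By reflection, $g_v/I_0(v)$ is the harmonic measure of $[-w^{-1}(v),w^{-1}(v)]$ in the cylinder. As $y$ increases from $0$ to $a$, $g_v(\kappa/2+\mathrm iy)$ decreases from $I_1(v)$ to zero.

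Differentiation gives
$$\Omega_v'=-\alpha\sqrt{\frac{1-w}{w-v}} .$$
The radicand lies in the lower half-plane inside the rectangle, and is positive on $(w^{-1}(v),\kappa/2)$. The root therefore has positive real part, and $\partial_tg_v<0$, in both places. The jump of the normal derivative across the real axis shows that $g_v$ is the Green potential of the density
$$\frac\alpha\pi\sqrt{\frac{1-w}{v-w}},\qquad w=w(|t|)<v .$$

Set $G=\int_{v_\lambda}^bg_v\,d\tau(v)$. It is continuous by dominated convergence, since $0\le g_v\le I_0(v)$. By Tonelli's theorem its density is
$$\frac{\sqrt{(1-w)(1-b)}}{\pi}\int_{\max(w,v_\lambda)}^b\frac{dv}{(1-v)\sqrt{(v-w)(b-v)}} .$$
The integral over $(w,b)$ equals $\pi/\sqrt{(1-w)(1-b)}$, which proves the claims about the density.

Properties (a), (b), and the first part of (c) follow from those of $g_v$ and from (3.2). By reflection in $|y|=a$, $G$ is harmonic near the closed rectangle $|t-\kappa/2|\le2\eta_0$, $|y|\le a$. It is even about $t=\kappa/2$, so Taylor's theorem gives the rest of (c). ∎

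The measure can now be replaced by zeros at actual sample times, at a polynomial cost.

**Lemma A.3** (discretization). *There is a set $Z\subset\mathcal T_p$ such that $B(z)=\prod_{u\in Z}h(z-u)$ satisfies, on $\overline Q_{2\eta_0}$,*
$$p^{-C}d(z)e^{-pG(z)}\le|B(z)|\le p^Cd(z)e^{-pG(z)},\qquad d(z)=\operatorname{dist}(z,Z).\tag{A.2}$$
*Moreover $|B'|\ge p^{-C}e^{-\lambda p}$ on $Z$, and $|B|\le p^Ce^{-\lambda p}$ on $\mathcal T_p\cup(-s,s)$, where $e^{-\infty}=0$.*

*Proof.* Let $F(t)=\sigma((-\infty,t])$. Select each $u\in\mathcal T_p$ with $\lfloor pF(u)\rfloor>\lfloor pF(u-1/p)\rfloor$. Then add all remaining samples with $|u|\ge s$. At most two are added, because the density there is one. Since $pF$ increases by at most one per step, the counting function of $Z$ differs from $pF$ by at most four.

For $z\in\overline Q_{2\eta_0}$ and $|u|\le\ell$ we have $|t-u|<\kappa$. Hence $\log|h(z-u)/(z-u)|$ is smooth and bounded on this compact set. The function
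$$\varphi_z(u)=\log\Big|\frac{h(z-u)}{z-u}\Big|+\log\max(|z-u|,1/p)$$
therefore has supremum norm and total variation $O(\log p)$, uniformly in $z$. Integration by parts gives
$$\sum_{u\in Z}\varphi_z(u)=p\int\varphi_z\,d\sigma+O(\log p)=-pG(z)+O(\log p).$$
The second equality holds because the density is at most one, so the truncation changes the integral by at most $2/p$.

To recover $\log|B(z)|$, add $\sum_{u\in Z}\log\min(1,p|z-u|)$. This sum is $\log\min(1,p\,d(z))+O(1)$, which proves (A.2). Letting $z\to u\in Z$ and using $G\le\lambda$ gives the bound on $B'$. Every sample outside $Z$ lies in $(-s,s)$, where $G=\lambda$, and the last assertion follows. ∎

### A.3. The upper bound

The next result says that a nearby difference equation with a bounded solution fitting the data must be exponentially close to the true one.

**Proposition A.4** (upper bound). *Assume (H1), (H3), (H4), and $0<\lambda<\infty$. For each $p$ in a sequence tending to infinity, let $\tilde{\mathcal D}$ have complex coefficients with the pattern of Lemma A.1(c) and $\tilde{\mathbf D}_n=\mathbf I$. Suppose that $\Delta=\max_k|\tilde{\mathbf D}_k-\mathbf D_k|\to0$. Let $\tilde Y$ be holomorphic in $\Sigma_a$ and bounded on $Q_{2\eta_0}$ uniformly in $p$, with*
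$$\tilde{\mathcal D}\tilde Y=0,\qquad |\tilde Y-Y|\le e^{-\lambda p}\ \text{ on }\mathcal T_p .$$
*Then $\Delta\le e^{-(\gamma(\lambda)-o(1))p}$.*

*Idea of the proof.* The difference equation bounds a weighted error on a wide rectangle by the error on a narrower one. The maximum principle gives a bound in the other direction with a power less than one.

*Proof.* Write $\gamma=\gamma(\lambda)$ and $E=\tilde Y-Y$, and define the finite quantity
$$W_\eta=1+\sup_{Q_\eta}|E(z)|e^{pH(y)} .$$
We have $\tilde{\mathcal D}E=r$, where $r=(\mathcal D-\tilde{\mathcal D})Y$. On bounded parts of the strip, $|r|\le C\Delta$.

*Step 1: the difference equation.* By (H3), (H4), and analyticity, the columns of $U_c[\nu]=\mathbf C\mathbf\Phi\mathbf K_c$ are linearly independent functions on every real interval. Lemma A.1(c) and the equivalence of norms in finite dimension give
$$\Delta\le C\sup_{|t+\kappa/2|\le\eta}|r(t)|\le C\sup_{|t|\le\kappa/2+\eta}|E(t)|\le CW_\eta e^{-\gamma p}.\tag{A.3}$$

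Let $z\in Q_{2\eta}\setminus Q_\eta$. If $t>0$, the points $z-k/J$, $1\le k\le n$, lie in $Q_\eta$. The equation expresses $E(z)$ through the values at these points and a value of $r$. If $t<0$, use the points $z+k/J$ and the boundedness of $\tilde{\mathbf D}_0^{-1}$. All these points have the same $y$, and $H(y)\le\gamma$. Hence
$$W_{2\eta}\le CW_\eta+C\Delta e^{\gamma p}\le CW_\eta .\tag{A.4}$$

*Step 2: the maximum principle.* Set
$$\Pi(z)=\sum_{u\in Z}\frac{E(u)}{B'(u)(z-u)},\qquad f=\frac EB-\Pi .$$
Lemma A.3 gives $|\Pi(z)|\le p^C/d(z)$. The function $f$ is holomorphic and bounded on $Q_{2\eta}$. At the horizontal sides $|B|=1$, so $\limsup|f|\le p^C$ there. On the vertical sides, (A.2) and Lemma A.2(c) give $|f|\le p^CS$, where
$$S=e^{C_1\eta^2p}W_{2\eta}\ge1 .$$

With $\beta=\pi/(\kappa+4\eta)$, the harmonic function
$$\omega(z)=\frac{\cos\beta t\,\cosh\beta y}{\cosh\beta a}$$
takes values in $[0,1]$ on $Q_{2\eta}$ and vanishes on its vertical sides. It is at least $c_1\eta$ on $Q_\eta$, with $c_1>0$. Since $\log|f|$ is subharmonic, $|f|\le p^CS^{1-\omega}$.

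Now use $E=B(f+\Pi)$, the upper bound in (A.2), and $G(z)\ge H(y)$. They give
$$W_\eta\le p^C\big(e^{C_1\eta^2p}W_{2\eta}\big)^{1-c_1\eta}.$$
Together with (A.4), this yields $W_\eta^{c_1\eta}\le p^Ce^{C_1\eta^2p}$. By (A.3),
$$\limsup p^{-1}\log\Delta\le-\gamma+C_1\eta/c_1 .$$
Let $\eta\to0$. ∎

### A.4. The lower bound

The converse realizes a whole ball of characteristic polynomials by systems that the data cannot distinguish.

**Proposition A.5** (lower bound). *Assume (H1)–(H3), and let $0<\lambda\le\infty$ and $\varepsilon>0$. For large $p$, every real monic polynomial $\tilde\chi$ of degree $n$ with*
$$|\tilde\chi-\chi|\le e^{-(\gamma(\lambda)+\varepsilon)p}$$
*is the characteristic polynomial of the monodromy matrix of an admissible system with the same $\mathbf C$ and with*
$$|\tilde x_j(j\kappa+t)-x_j(j\kappa+t)|\le e^{-(\lambda+\varepsilon/4)p},\qquad t\in\mathcal T_p,\quad 0\le j<J .$$
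*The same bound can also be required on any fixed closed subinterval of $(-s,s)$. As $p\to\infty$, $\tilde{\mathbf A}\to\mathbf A$ uniformly in $\Sigma_a$.*

*Idea of the proof.* Seek a correction to the trajectories that is divisible by $B$. After division, the interior terms of the difference equation are exponentially small, and the remaining two-term equation can be solved with bounds.

*Proof.* Choose $a<a_2<a_1$ with the true system holomorphic near $\overline\Sigma_{a_1}$. In this proof $G$, $B$, and $C_1$ are those of $\Sigma_{a_1}$. By continuity, we may take $a_1$ so close to $a$ that its exponent is at most $\gamma(\lambda)+\varepsilon/4$ and its interval $(-s,s)$ contains the prescribed subinterval. Fix $\eta$ with $C_1\eta^2\le\varepsilon/8$, and put
$$Q=\{|t|<\kappa/2+\eta,\ |y|<a_2\},\qquad V=\{|t+\kappa/2|<\eta,\ |y|<a_2\}.$$

By (H2), $\mathbf M$ is similar over $\mathbb R$ to a companion matrix. Hence there is a real $\tilde{\mathbf M}$ with characteristic polynomial $\tilde\chi$ and $|\tilde{\mathbf M}-\mathbf M|\le C|\tilde\chi-\chi|$. Let $\tilde{\mathcal D}$ be the operator of Lemma A.1 for $(\tilde{\mathbf M},\xi)$. We shall solve
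$$\tilde{\mathcal D}E=r,\qquad r=(\mathcal D-\tilde{\mathcal D})Y_x .\tag{A.5}$$
With $E=Bf$, the equation on $V$ reads
$$\mathcal L_pf(z):=\sum_{k=0}^n\frac{B(z+k/J)}{B(z)}f(z+k/J)\tilde{\mathbf D}_k=\frac{r(z)}{B(z)} .$$
Here $\mathcal L_p$ maps $H^\infty(Q)$ to $H^\infty(V)$, the spaces of bounded holomorphic $n\times J$ matrix functions.

*Step 1: the interior terms.* For $z\in V$ and $0<k<n$, the real part of $z+k/J$ has modulus at most $\kappa/2-3\eta$. By Lemma A.2(b),
$$G(z+k/J)-G(z)\ge G(\kappa/2-3\eta+\mathrm iy)-G(\kappa/2-\eta+\mathrm iy).$$
The right side has a positive minimum over $|y|\le a_2$. By (A.2), the interior terms of $\mathcal L_p$ tend to zero in operator norm. Since $B(z+\kappa)=\pm B(z)$, it follows that $\|\mathcal L_p-\mathcal L_\pm\|\to0$, where
$$\mathcal L_\pm f(z)=f(z)\mathbf D_0\pm f(z+\kappa)$$
and the sign is $(-1)^{|Z|}$.

*Step 2: the two-term equation.* We show that each $\mathcal L_\pm$ has a bounded right inverse. Choose a matrix $\mathbf N$ with $\pm e^{\kappa\mathbf N}=-\mathbf D_0$. The substitution $f=g\,e^{z\mathbf N}$ reduces the problem to
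$$g(z)-g(z+\kappa)=\varphi(z),\qquad \varphi\in H^\infty(V).$$
Take a smooth function $\zeta(t)$ equal to one for $t\le-\kappa/2-\eta/2$ and to zero for $t\ge-\kappa/2+\eta/2$. For $z\in V$ set
$$g_0(z)=\zeta(t)\varphi(z),\qquad g_0(z+\kappa)=(\zeta(t)-1)\varphi(z),$$
and let $g_0=0$ elsewhere in $Q$. This is a smooth solution.

The derivative $\bar\partial g_0$ is bounded by $C\|\varphi\|$ and has equal values at $z$ and $z+\kappa$. It therefore descends to the cylinder $\Sigma_{a_2}/\kappa\mathbb Z$, which $e^{2\pi\mathrm iz/\kappa}$ maps onto an annulus. The Cauchy transform on that annulus gives a $\kappa$-periodic $g_1$ with $\bar\partial g_1=\bar\partial g_0$ and $\|g_1\|\le C\|\varphi\|$. Then $g=g_0-g_1$ is a bounded holomorphic solution, linear in $\varphi$.

*Step 3: the correction.* A Neumann series now gives right inverses of $\mathcal L_p$ that are bounded uniformly in $p$. By (A.2) and Lemma A.2(c),
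$$\|f\|_Q\le C\|r/B\|_V\le p^Ce^{-5\varepsilon p/8}\le e^{-\varepsilon p/2}.$$
By Lemma A.3, $E=Bf$ obeys the required bound at the samples and on the prescribed subinterval.

Both end coefficients of $\tilde{\mathcal D}$ are invertible. Equation (A.5) therefore continues $E$ holomorphically to the right and to the left in steps of $1/J$. The continuations agree on overlaps because the equation holds on $V$. Thus (A.5) holds on $\Sigma_{a_2}$, and $E\to0$ uniformly on bounded parts of it. Replace $E(z)$ by $\frac12(E(z)+\overline{E(\bar z)})$. This preserves the equation and the bounds, and makes $E$ real on the real axis.

*Step 4: the system.* Define $\tilde x_j$ by $Y_{\tilde x}=Y_x+E$. Then $\tilde{\mathcal D}Y_{\tilde x}=0$, and Lemma A.1(a) gives
$$\tilde x_j=\mathbf\Psi\xi_j,\qquad \mathbf\Psi(z+1)=\mathbf\Psi(z)\tilde{\mathbf M},\qquad \mathbf\Psi=U_0[\tilde x]\tilde{\mathbf K}_0^{-1}.$$
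Hence $\mathbf\Psi\to\mathbf\Phi$ locally uniformly in $\Sigma_{a_2}$, together with derivatives. For large $p$, $\mathbf\Psi$ is invertible on $\{|t|\le1,\ |y|\le a\}$, and therefore on $\overline\Sigma_a$.

The matrix $\tilde{\mathbf A}=\dot{\mathbf\Psi}\mathbf\Psi^{-1}$ is real on the real axis, has period one, and converges uniformly to $\mathbf A$. The initial states $\mathbf\Psi(0)\xi_j$ converge to $\xi_j$. The system is admissible by (H1), and its monodromy matrix is $\mathbf\Psi(0)\tilde{\mathbf M}\mathbf\Psi(0)^{-1}$. ∎

### A.5. The sharp exponents

The two propositions combine to give the result of section 3.2.

**Theorem A.6** (multipliers from a short record). *Assume (H1)–(H4) and $0<L<n$. If $p\to\infty$ and $p^{-1}\log(1/\delta)\to\lambda\in(0,\infty]$, with $\delta=0$ allowed, then*
$$p^{-1}\log\operatorname{err}(p,\delta)\to-\gamma(\lambda).$$
*Moreover $\log\operatorname{err}(\infty,\delta)/\log\delta\to\theta$ as $\delta\to0$.*

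*Proof.* By (H2), the distance between multipliers is comparable to $|\tilde\chi-\chi|$ when either is small. The lower bound for sampled data therefore follows from Proposition A.5, on letting $\varepsilon\to0$.

For the upper bound, take a sequence of admissible systems that fit the data within $\delta$ as $p\to\infty$. Gronwall's inequality bounds their outputs uniformly on bounded parts of $\Sigma_a$. By Montel's theorem, every subsequence has a further subsequence along which the coefficients and initial states converge. The samples become dense, so the outputs of the limit equal the $\nu_j$ on the records, and hence everywhere.

For the limit system, then, $\tilde{\mathbf C}\tilde{\mathbf\Phi}\tilde{\mathbf K}_c=U_c[\nu]$. The columns on the right are independent functions, so $\tilde{\mathbf K}_c$ is invertible, and (A.1) forces $\tilde{\mathbf F}_c=\mathbf F_c$. Consequently the systems of the original sequence eventually satisfy (H3), and $\tilde{\mathbf D}_k\to\mathbf D_k$. Apply Proposition A.4 with any finite $\lambda'<\lambda$, use Lemma A.1(b), and let $\lambda'\to\lambda$.

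For continuous records, put $p=\lambda^{-1}\log(1/\delta)$. Then
$$\operatorname{err}(\infty,\delta)\le\operatorname{err}(p,\delta)=\delta^{\gamma(\lambda)/\lambda+o(1)},$$
and $\lambda\to0$ gives the upper bound. For the lower bound, apply Proposition A.5 with a length $L_1\in(L,n)$ in place of $L$. For small $\lambda$ its interval $(-s,s)$ contains $[-\ell,\ell]$, so the system constructed fits the whole continuous record. Hence
$$\operatorname{err}(\infty,\delta)\ge\delta^{\gamma_{L_1}(\lambda)/\lambda+o(1)} .$$
Let $\lambda\to0$ and then $L_1\downarrow L$. ∎

The upper bound does not require the fitted signal to come from a differential equation, so it also covers the estimator of section 3.4.

**Corollary A.7** (penalized fit). *Let $J=1$ and $\delta>0$ in the sampled setting of Theorem A.6. The multipliers $e^{\rho_l}$ from any global minimizer of (3.5) have error at most $e^{-(\gamma(\lambda)-o(1))p}$.*

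*Proof.* A minimizer exists, because the value of the ridge regression is continuous in $\rho$. By (H1) and (H2), the true Floquet expansion gives (3.5) a value bounded independently of $p$. The fitted signal therefore differs from $\nu$ by at most $C\sqrt N\delta$ at the samples. By the Cauchy–Schwarz inequality, it is uniformly bounded on bounded parts of $\Sigma_{a'}$ for each $a'<a$.

The fitted signal satisfies (3.3) with the polynomial $\prod_l(z-e^{\rho_l})$. As in the preceding proof, its subsequential limits equal $\nu$, and so this polynomial converges to $\chi$. Apply Proposition A.4 with $a'<a$ and $\lambda'<\lambda$, and use the continuity of $\gamma$. ∎

### A.6. The examples

In the first example the system is altered at phases that the record visits at most $n-1$ times.

**Proposition A.8** (smooth systems). *Let $\mathbf A$ be real, smooth, and of period one, let $x$ be a solution with $x(0)$ cyclic for $\mathbf M$, and let $0<L<n$. For every real monic $\tilde\chi$ of degree $n$ with $(-1)^n\tilde\chi(0)>0$, there is a smooth real system of period one whose multipliers are the roots of $\tilde\chi$ and which $x$ solves on $[-L/2,L/2]$.*

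*Proof.* The fundamental matrix $\mathbf U(t)=[\,x(t-n+1)\ \cdots\ x(t)\,]$ satisfies $\mathbf U(t+1)=\mathbf U(t)\mathbf F$, where $\mathbf F$ is the companion matrix of $\chi$. The companion matrix $\tilde{\mathbf F}$ of $\tilde\chi$ differs from it only in the last column.

Choose a closed interval $V\subset(L/2,n-L/2)$ centered at $n/2$ and of length less than one. Let $\zeta$ increase smoothly from zero to one within $V$. For $|t-n/2|\le1/2$ put
$$\tilde{\mathbf U}=\mathbf U\big(\mathbf I+\zeta\,(\mathbf F^{-1}\tilde{\mathbf F}-\mathbf I)\big),\qquad \tilde{\mathbf A}=\dot{\tilde{\mathbf U}}\tilde{\mathbf U}^{-1}.$$
The factor in parentheses has determinant $1-\zeta+\zeta\det\tilde{\mathbf F}/\det\mathbf F>0$. Outside $V$ we have $\tilde{\mathbf A}=\mathbf A$, so $\tilde{\mathbf A}$ has a smooth periodic extension. Comparing the endpoint values of $\tilde{\mathbf U}$ shows that its monodromy matrix is similar to $\tilde{\mathbf F}$.

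The record can meet $V-k$ only for $1\le k\le n-1$. For these $k$, $x(t-k)$ is one of the unchanged columns of $\tilde{\mathbf U}$. Hence $x$ solves the new equation throughout the record. ∎

In the second example a periodic perturbation acts appreciably on a given trajectory only once in $n$ periods.

**Proposition A.9** (an explicit pair). *The statement of section 5.2 holds with coefficient bound $\pi+3e^{a^2+2\pi a}$ and with*
$$c=\int_{\mathbb R}g,\qquad g(t)=\exp\Big(-t^2-\cosh\frac{\pi t}{2a}\Big).$$

*Proof.* Let $\mathbf A_0$ be real and skew-symmetric, with eigenvalues $2\pi\mathrm il/n$, where $l$ runs from $-(n-1)/2$ to $(n-1)/2$ in unit steps. Let $\xi$ be a real unit vector whose components along the unit eigenvectors all have modulus $n^{-1/2}$. Put $x(t)=e^{t\mathbf A_0}\xi$. Then $x(t+n)=(-1)^{n-1}x(t)$, and $x(t+k)^\top x(t)=0$ for integers $k$ not divisible by $n$. Define
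$$\mathbf A_\pm(t)=\mathbf A_0\pm\sum_{k\in\mathbb Z}g(t+k-n/2)\,x(t+k)x(t+k)^\top .$$
These matrices have period one. The stated bound follows from $|x(z)|\le e^{\pi a}$ and $|g(z)|\le e^{a^2-t^2}$ in $\Sigma_a$.

Let $f(t)=\sum_{j\in\mathbb Z}g(t+jn-n/2)$. Orthogonality shows that
$$x_\pm(t)=\exp\Big(\pm\int_0^tf\Big)x(t)$$
solves the system with matrix $\mathbf A_\pm$. The shifts $x_\pm(t+k)$, $0\le k<n$, are independent solutions, so all modes are excited. Each is multiplied by $(-1)^{n-1}e^{\pm c}$ after $n$ periods. All multipliers therefore have modulus $e^{\pm c/n}$.

Finally, $f$ is even and positive, so for $|t|\le L/2$,
$$\Big|\int_0^tf\Big|\le\frac12\int_{|u|\ge(n-L)/2}g(u)\,du\le\frac{\sqrt\pi}2\exp\Big(-\cosh\frac{\pi(n-L)}{4a}\Big)<\frac13 .$$
Since $|x_+-x_-|=2\sinh\big|\int_0^tf\big|$ and $\sinh u\le1.02u$ on $[0,1/3]$, the bound (5.1) follows. ∎
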